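# Fast Poisson solvers for sparse spectral methods in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortunato and Townsend solve tensor product spectral discretizations of Poisson's equation on the square and cube at a cost that is linear in the number of unknowns, up to logarithmic factors. We prove that neither a tensor product index set nor a low dimension is needed. On a box in $\mathbb R^d$ with zero Dirichlet conditions, let the polynomial degrees range over any downward closed set of $N$ multi-indices. Given this set and the expansion coefficients of the right-hand side, we compute the Galerkin solution to relative accuracy $\epsilon$ in the energy norm in $\mathcal O(d+N(\log N)^{5/2}\log(1/\epsilon))$ operations. The implied constant does not depend on the dimension, the index set, or the side lengths. For fixed $d$ and degrees below $n$, the cost is $\mathcal O(N\log n\log(1/\epsilon))$. The directional stiffness matrices need not commute on a sparse index set. Our solver works with their Cholesky factors, which do commute and are accretive.

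## 1. Introduction

Consider the boundary value problem

$$
-\sum_{i=1}^d\nu_i\frac{\partial^2u}{\partial x_i^2}+\sigma u=f\quad\text{in }(-1,1)^d,\qquad u=0\quad\text{on the boundary},\tag{1.1}
$$

where $f\in L^2$, and $\nu_i>0$ and $\sigma\ge0$ are constants. After rescaling, this includes Poisson's equation on every box. A spectral Galerkin method computes the best approximation $u_\Lambda$ to $u$ from the space

$$
V_\Lambda=\prod_{i=1}^d(1-x_i^2)\cdot\operatorname{span}\{x^k:k\in\Lambda\}
$$

in the energy norm $\|u\|_E^2=\sigma\|u\|_{L^2}^2+\sum_i\nu_i\|\partial_iu\|_{L^2}^2$. We assume that $\Lambda\subset\mathbb N_0^d$ is a finite *lower set*: if $k\in\Lambda$ and $0\le k'\le k$ entrywise, then $k'\in\Lambda$.

Fortunato and Townsend [8] treat the full grid $\Lambda=\{0,\dots,n-1\}^d$. For the square they prove that the alternating direction implicit (ADI) method solves the discrete Poisson equation in $\mathcal O(n^2\log n\log(1/\epsilon))$ operations. For the cube they give a nested iteration with an observed cost of $\mathcal O(n^3(\log n)^3\log(1/\epsilon))$.

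Full grids become unaffordable as $d$ grows. One then uses smaller sets, defined for example by total degree, Euclidean degree [18], or a hyperbolic cross [15]. As in [8], we say that a solver has *optimal complexity* if its cost is linear in the number of unknowns up to polylogarithmic factors. This raises the following question:

> Can the Galerkin equations be solved with optimal complexity on every lower set, uniformly in the dimension?

We show that they can. Suppose that $\Lambda$ has at least two elements, and put

$$
N=|\Lambda|,\qquad n=1+\max_{k\in\Lambda}\max_ik_i,\qquad s=\max_{k\in\Lambda}|\operatorname{supp}k|,
$$

where $\operatorname{supp}k=\{i:k_i>0\}$. Since $\Lambda$ is a lower set, $n\le N$ and $s\le\min(d,\log_2N)$. Given $\Lambda$ and the coefficients of $f$, our solver computes $u_\Lambda$ to relative accuracy $\epsilon$ in

$$
\mathcal O\big(d+s^{3/2}N\log n\log(1/\epsilon)\big)\tag{1.2}
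$$

operations, with an absolute implied constant (Theorem 3.2). This matches the ADI bound of [8] on the square and saves a factor $(\log n)^2$ on the cube. Table 1 gives further examples.

| Index set | $N$ | $s$ | Cost for fixed $d$ |
|---|---|---|---|
| $\max_i k_i<n$ | $n^d$ | $d$ | $\mathcal O(n^d\log n\log(1/\epsilon))$ |
| $\sum_i k_i<n$ | $\binom{n-1+d}{d}$ | $\min(d,n-1)$ | $\mathcal O(N\log n\log(1/\epsilon))$ |
| $\prod_i(k_i+1)\le n$ | $\Theta(n(\log n)^{d-1})$ | $\min(d,\lfloor\log_2n\rfloor)$ | $\mathcal O(n(\log n)^d\log(1/\epsilon))$ |

*Table 1. Three families of lower sets.*

Other fast solvers are available for full grids. Beuchler, Schneider, and Schwab [2] construct wavelet preconditioners for the $p$-version finite element method. Massei and Robol [13] give a quasi-linear solver for tensor Sylvester equations in a fixed dimension. Knook, Olver, and Papadopoulos [11] extend the ADI solver to $hp$-elements on rectangles. We claim no improvement over these methods on full grids in a fixed dimension.

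All of these methods use the fact that the index set is a Cartesian product. On a general lower set, the stiffness matrix is only a principal submatrix of a Kronecker sum, and its $d$ summands need not commute. They already fail to commute for total degree two on the square. Fast diagonalization and the Zolotarev analysis of ADI are then unavailable, while solving on the enclosing grid involves $n^d$ unknowns.

Spectral Galerkin methods on sparse index sets were developed by Shen and Wang [15] and Shen and Yu [16], and adaptive versions by Canuto, Simoncini, and Verani [4]. We know of no earlier optimal complexity bound for general lower sets, even when $d=2$. The closest result in spirit is due to Dijkema, Schwab, and Stevenson [5]. They obtain dimension-independent condition numbers for wavelets of fixed order by choosing a suitable $L^2$-orthonormal basis. A spectral method offers no such choice, because an orthonormal basis that respects the degree is unique up to signs.

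Our starting point is the Cholesky factor of the one-dimensional stiffness matrix in that basis. It is triangular, so copies of it acting in different directions still commute on a lower set. It is also accretive, so products of its normalized resolvents are contractions, however many factors they contain.

Several ingredients are classical:

- Applying triangular matrices one direction at a time is the unidirectional principle for sparse grids [1].
- Products of one-directional solves are the approximate factorizations of ADI [6].
- Summing smoothers over dyadic scales, and the form of the resulting analysis, come from Bramble, Pasciak, and Xu [3] and Oswald [14].
- The appendix uses the translation model of a contraction semigroup [17].

What is new is a preconditioner whose condition number is $\mathcal O(s)$ on every lower set.

We work in coefficient space and do not count the cost of computing the coefficients of $f$ from samples. We do not discuss how to choose $\Lambda$, nor the cylinder and ball treated in [8]. Our explicit constants are crude, and we report no numerical experiments.

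Section 2 constructs the preconditioner under three structural assumptions. Section 3 verifies them for (1.1) and proves (1.2). Section 4 treats Neumann conditions, and section 5 treats rounding errors. One estimate is deferred to Appendix A.

## 2. An alternating direction preconditioner

Let $m\ge1$ and let $\Lambda\subset\{0,\dots,n-1\}^m$ be a lower set. Let $H$ be the Euclidean space of real arrays indexed by $\{0,\dots,n-1\}^m$, and let $H_\Lambda$ consist of the arrays that vanish outside $\Lambda$.

Given real $n\times n$ matrices $X^{(1)},\dots,X^{(m)}$, we write $X_i$ for the operator on $H$ that applies $X^{(i)}$ along the $i$th index. Operators acting along different indices commute. For $\mu>0$, we want to precondition the symmetric operator $\hat A$ on $H_\Lambda$ defined by

$$
(\hat Av,v)=\mu\|v\|^2+\sum_{i=1}^m\|X_iv\|^2.\tag{2.1}
$$

We ask for three properties.

### Property 1: Triangular matrices

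> **P1.** *Each $X^{(i)}$ is upper triangular with a positive diagonal.*

A *fiber* in direction $i$ is a maximal subset of $\Lambda$ whose members differ only in the $i$th entry. On a fiber of length $\ell$, that entry takes the values $0,\dots,\ell-1$.

By P1, $X_i$ maps $H_\Lambda$ into itself and acts on each fiber by a leading principal block of $X^{(i)}$. The same is true of $(I+X_i/a)^{-1}$ for $a>0$. Hence the operators

$$
J(a)=\prod_{i=1}^m(I+X_i/a)^{-1},\qquad a>0,
$$

preserve $H_\Lambda$. They commute with one another and with every $X_i$.

### Property 2: Accretive matrices

> **P2.** *Each $X^{(i)}+(X^{(i)})^T$ is positive semidefinite.*

Set $\Gamma_i=(X_i+X_i^T)^{1/2}$, which acts along the $i$th index of $H$. The first consequence of P2 is a smoothing estimate that does not involve $m$.

**Lemma 2.1.** *Let P1 and P2 hold, and let $J=J(a)$. For all $g\in H$,*

$$
\|Jg\|^2+\frac1a\sum_i\|\Gamma_iJg\|^2+\frac1{a^2}\sum_i\|X_iJg\|^2\le\|g\|^2.\tag{2.2}
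$$

*Moreover, $\|\sum_iX_i^2J^2\|\le a^2$.*

*Proof.* Let $h_0=g$ and $h_i=(I+X_i/a)^{-1}h_{i-1}$, so that $h_m=Jg$. Expanding the square gives

$$
\|h_{i-1}\|^2=\|h_i\|^2+a^{-1}\|\Gamma_ih_i\|^2+a^{-2}\|X_ih_i\|^2.
$$

In particular, each factor of $J$ is a contraction. The factors with index greater than $i$ commute with $\Gamma_i$ and $X_i$. Thus $\|\Gamma_ih_m\|\le\|\Gamma_ih_i\|$ and $\|X_ih_m\|\le\|X_ih_i\|$. Summing over $i$ proves (2.2).

The same argument applies to the transposed matrices. Therefore, for all $g,h\in H$,

$$
\Big|\Big(h,\sum_iX_i^2J^2g\Big)\Big|=\Big|\sum_i(X_i^TJ^Th,\,X_iJg)\Big|\le a^2\|h\|\|g\|.\qquad\square
$$

From now on, $a_j=2^j\sqrt\mu$ and $J_j=J(a_j)$. The second consequence is an approximation estimate, which we prove in Appendix A.

**Lemma 2.2.** *Let P1 and P2 hold. For all $v\in H$,*

$$
\sum_{j\ge0}a_j^2\|(I-J_j)^2v\|^2\le22\,m\sum_i\|X_iv\|^2.
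$$

Choose $L\ge0$ with $\hat A\le a_L^2I$. Our preconditioner on $H_\Lambda$ is

$$
B=a_L^{-2}I+\sum_{j=0}^La_j^{-2}J_j^2\,(J_j^2)^T,\tag{2.3}
$$

where $J_j$ is restricted to $H_\Lambda$ before it is transposed.

**Theorem 2.3.** *If P1 and P2 hold, then for every lower set $\Lambda$,*

$$
\frac1{45000\,m}\,\hat A^{-1}\le B\le13\,\hat A^{-1}.
$$

*Proof. Upper bound.* Take $g_0,\dots,g_L\in H_\Lambda$ and set $f_j=a_j^{-1}J_j^2g_j$. Since $X_i^T=\Gamma_i^2-X_i$, we have

$$
(\hat Af_j,f_l)=\mu(f_j,f_l)+\sum_i(\Gamma_if_j,\Gamma_iX_if_l)-\Big(f_j,\sum_iX_i^2f_l\Big).\tag{2.4}
$$

Lemma 2.1 gives

$$
\|f_j\|\le a_j^{-1}\|g_j\|,\qquad\sum_i\|\Gamma_if_j\|^2\le a_j^{-1}\|g_j\|^2,\qquad\Big\|\sum_iX_i^2f_l\Big\|\le a_l\|g_l\|.
$$

Applying (2.2) twice also gives

$$
\sum_i\|\Gamma_iX_if_l\|^2=a_l^{-2}\sum_i\|\Gamma_iJ_l(X_iJ_lg_l)\|^2\le a_l^{-1}\sum_i\|X_iJ_lg_l\|^2\le a_l\|g_l\|^2.
$$

For $l\le j$, we insert these bounds in (2.4) and use $\mu\le a_l^2$ to obtain

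$$
|(\hat Af_j,f_l)|\le\big(2^{-(j-l)/2}+2\cdot2^{-(j-l)}\big)\|g_j\|\|g_l\|.
$$

Now $\sum_{r\in\mathbb Z}(2^{-|r|/2}+2\cdot2^{-|r|})<12$. Hence the map $R:(g_j)\mapsto\sum_jf_j$ satisfies $\|\hat A^{1/2}R\|^2\le12$, which is equivalent to $RR^T\le12\hat A^{-1}$. The upper bound follows because $B=RR^T+a_L^{-2}I$ and $a_L^{-2}I\le\hat A^{-1}$.

*Lower bound.* Fix $v\in H_\Lambda$ and define

$$
Q_j=3I-2J_j,\qquad T_j=J_j^2Q_j,\qquad r_j=(I-T_j)v,\qquad\delta_j=\|(I-J_j)^2v\|.
$$

Then $\|Q_j\|\le5$. Also $I-T_j=(I+2J_j)(I-J_j)^2$, so $\|r_j\|\le3\delta_j$. For $j\ge1$ we have $J_{j-1}=J_jK_j$, where

$$
K_j=\prod_i\tfrac12\Big(I+(I+X_i/a_{j-1})^{-1}\Big)
$$

is a contraction that preserves $H_\Lambda$. Since $T_j$ and $T_{j-1}$ commute,

$$
(T_j-T_{j-1})v=T_jr_{j-1}-T_{j-1}r_j.
$$

The telescoping sum $v=T_0v+\sum_{j=1}^L(T_j-T_{j-1})v+r_L$ therefore becomes

$$
v=a_L^{-1}g_*+\sum_{j=0}^La_j^{-1}J_j^2g_j,\tag{2.5}
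$$

with

$$
g_*=a_Lr_L,\qquad g_0=a_0Q_0v,\qquad g_j=a_j\big(Q_jr_{j-1}-K_j^2Q_{j-1}r_j\big)\quad(j\ge1).
$$

All of these arrays lie in $H_\Lambda$. They satisfy

$$
\|g_*\|\le3a_L\delta_L,\qquad\|g_0\|^2\le25\mu\|v\|^2,\qquad\|g_j\|\le15(2a_{j-1}\delta_{j-1}+a_j\delta_j).
$$

By Lemma 2.2,

$$
\|g_*\|^2+\sum_j\|g_j\|^2\le25\mu\|v\|^2+(9+45^2)\sum_ja_j^2\delta_j^2\le45000\,m\,(\hat Av,v).
$$

For $h\in H_\Lambda$, (2.5) and the Cauchy–Schwarz inequality now give

$$
(h,v)^2\le45000\,m\,(Bh,h)(\hat Av,v).
$$

Taking $v=\hat A^{-1}h$ completes the proof. $\square$

### Property 3: Fast solves along fibers

> **P3.** *For $t\ge0$, a linear system with the leading $\ell\times\ell$ block of $I+tX^{(i)}$, or with its transpose, can be solved in $\mathcal O(\ell)$ operations.*

If P3 holds, then applying $J_j$ or $J_j^T$ takes one sweep over the fibers in each direction. Formula (2.3) can therefore be applied to an array in $\mathcal O((L+1)m|\Lambda|)$ operations.

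## 3. A fast spectral Poisson solver on lower sets

### 3.1. An orthonormal ultraspherical basis

Let $\tilde C_k^{(\lambda)}$ be the ultraspherical polynomial of degree $k$, normalized with respect to the weight $(1-x^2)^{\lambda-1/2}$. Define

$$
\phi_k=(1-x^2)\tilde C_k^{(5/2)},\qquad\chi_k=\frac{(1-x^2)\tilde C_k^{(3/2)}}{\sqrt{(k+1)(k+2)}}.
$$

The $\phi_k$ are orthonormal in $L^2(-1,1)$. The $\chi_k$ are multiples of the basis functions in [8]. Their derivatives are orthonormal, because

$$
\big((1-x^2)\tilde C_k^{(3/2)}\big)''=-(k+1)(k+2)\tilde C_k^{(3/2)}.
$$

For the unnormalized polynomials we have [7, (18.9.7)]

$$
(2k+3)C_k^{(3/2)}=3\big(C_k^{(5/2)}-C_{k-2}^{(5/2)}\big).
$$

The squared weighted norms of $C_k^{(3/2)}$ and $C_k^{(5/2)}$ are, respectively [7, Table 18.3.1],

$$
\frac{(k+1)(k+2)}{k+3/2}\qquad\text{and}\qquad\frac{(k+1)(k+2)(k+3)(k+4)}{9(k+5/2)}.
$$

It follows that $\chi_k=\alpha_k\phi_k-\beta_k\phi_{k-2}$, where $\alpha_k,\beta_k\ge0$ and

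$$
\alpha_k^2=\frac{(k+3)(k+4)}{(k+1)(k+2)(2k+3)(2k+5)},\qquad\beta_k^2=\frac{k(k-1)}{(k+1)(k+2)(2k+1)(2k+3)}.
$$

Let $Z$ be the $n\times n$ matrix whose nonzero entries are $Z_{kk}=\alpha_k$ and $Z_{k-2,k}=-\beta_k$, and let $U=Z^{-1}$. If $w=\sum_kc_k\phi_k$, then $Uc$ holds the coefficients of $w$ in the basis $(\chi_k)$. Thus

$$
\|w\|_{L^2}=\|c\|,\qquad\|w'\|_{L^2}=\|Uc\|,\tag{3.1}
$$

and $U$ is the Cholesky factor of the stiffness matrix.

### 3.2. A spectral discretization on a lower set

Since $\Lambda$ is a lower set, the functions $\Phi_k(x)=\prod_i\phi_{k_i}(x_i)$ with $k\in\Lambda$ form an $L^2$-orthonormal basis of $V_\Lambda$. Let $U_i$ apply $U$ along the fibers in direction $i$. By (3.1), the coefficients of $u_\Lambda=\sum_{k\in\Lambda}c_k\Phi_k$ solve

$$
Ac=b,\qquad A=\sigma I+\sum_{i=1}^d\nu_iU_i^TU_i,\qquad b_k=\int f\Phi_k.\tag{3.2}
$$

The norm $\|c\|_A=(Ac,c)^{1/2}$ is the energy norm.

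Theorem 2.3 could be applied to (3.2) directly, but it would give a condition number bound proportional to $d$. To replace $d$ by $s$, we decouple the index $0$ from the others, as in the ANOVA decomposition of a multivariate function [12].

Let $Z'$ be obtained from $Z$ by deleting row and column $0$. Put $U'=(Z')^{-1}$ and $\hat U=0\oplus U'$. Since $Z$ is triangular, $\hat Uc$ is $Uc$ with its entry of index $0$ replaced by zero.

### 3.3. Checking P1, P2, and P3

**Lemma 3.1.** *Let $n\ge2$. Every positive multiple of $U'$ satisfies P1, P2, and P3. Moreover, $\|\hat U\|\le\|U\|\le3n^2$, and*

$$
\tfrac23\big(\|c\|^2+\|\hat Uc\|^2\big)\le\|Uc\|^2\le5\big(\|c\|^2+\|\hat Uc\|^2\big).\tag{3.3}
$$

*Proof.* P1 is immediate. P3 follows from $(I+tU')^{-1}=(Z'+tI)^{-1}Z'$, because $Z'$ has at most two nonzero entries in each row.

The formulas in section 3.1 show that $\beta_{k+2}\le\alpha_k$. They also show that $\beta_k\le\alpha_k$, since $k(k-1)(2k+5)\le(k+3)(k+4)(2k+1)$. Hence $\beta_k^2\le\alpha_k\alpha_{k-2}$ for $k\ge2$, and so

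$$
\beta_k|y_ky_{k-2}|\le\tfrac12\big(\alpha_ky_k^2+\alpha_{k-2}y_{k-2}^2\big).
$$

Summing over $k$ gives $y^TZy\ge0$, and in particular $y^TZ'y\ge0$. With $c=Z'y$ we get $c^TU'c=y^TZ'y\ge0$, which is P2.

Next, $y=Uc$ is computed by the recurrence

$$
y_k=(c_k+\beta_{k+2}y_{k+2})/\alpha_k,\qquad y_n=y_{n+1}=0.
$$

Since $\beta_{k+2}\le\alpha_k$, every entry in column $j$ of $U$ is at most $1/\alpha_j\le2j+4$ in modulus. Therefore $\|U\|\le n(2n+2)\le3n^2$.

Finally, $\|Uc\|^2=y_0^2+\|\hat Uc\|^2$. As $\alpha_0^2=2/5$, the recurrence gives $y_0^2\le5c_0^2+2y_2^2$. This proves the upper bound in (3.3). For the lower bound, combine $\|Uc\|^2\ge\|\hat Uc\|^2$ with Poincaré's inequality $\|Uc\|^2\ge\frac{\pi^2}4\|c\|^2\ge2\|c\|^2$. $\square$

### 3.4. The solver and its complexity

Define

$$
\mu=\sigma+\sum_i\nu_i,\qquad X_i=\sqrt{\nu_i}\,\hat U_i,\qquad L=\lceil\log_2(4n^2)\rceil.
$$

Let $\hat A$ and $B$ be given by (2.1) and (2.3) with these choices. The solver is the conjugate gradient method for (3.2), started at zero and preconditioned by $B$.

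We assume that $\Lambda$ is supplied by listing its fibers of length at least two. A fiber of length $\ell\ge2$ in direction $i$ contains $\ell-1\ge\ell/2$ indices with $k_i>0$. The total length of the list is therefore at most

$$
2\sum_{k\in\Lambda}|\operatorname{supp}k|\le2sN.\tag{3.4}
$$

We count arithmetic operations and square roots.

**Theorem 3.2.** *Let $d\ge1$, $\nu_1,\dots,\nu_d>0$, and $\sigma\ge0$. Let $\Lambda\subset\mathbb N_0^d$ be a lower set with $N\ge2$ elements. Then the eigenvalues of $BA$ lie in the interval*

$$
\Big[\frac1{70000\,s},\ 65\Big].\tag{3.5}
$$

*Given the fibers of $\Lambda$, the vector $b$, and $0<\epsilon\le1/2$, the solver returns the coefficients of a function $\tilde u\in V_\Lambda$ with*

$$
\|\tilde u-u_\Lambda\|_E\le\epsilon\|u_\Lambda\|_E\tag{3.6}
$$

*in*

$$
\mathcal O\big(d+s^{3/2}N\log n\log(1/\epsilon)\big)\subset\mathcal O\big(d+N(\log N)^{5/2}\log(1/\epsilon)\big)
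$$

*operations. The implied constants are absolute.*

*Proof.* Apply (3.3) on every fiber, multiply by $\nu_i$, and sum. This gives

$$
\tfrac23\hat A\le A\le5\hat A.\tag{3.7}
$$

Lemma 3.1 also gives $\hat A\le\mu(1+9n^4)I\le a_L^2I$.

For $S\subset\{1,\dots,d\}$, let $\Lambda_S=\{k\in\Lambda:\operatorname{supp}k=S\}$. Since $\hat U=0\oplus U'$, all the $X_i$ are block diagonal with respect to this partition of $\Lambda$. Hence so are $\hat A$ and $B$. On the block $\Lambda_S$ we have $X_i=0$ for $i\notin S$.

Suppose that $S$ and $\Lambda_S$ are nonempty. Subtracting $1$ from each entry in $S$ identifies $\Lambda_S$ with a lower set in $m=|S|\le s$ variables. On this set, $X_i$ applies $\sqrt{\nu_i}\,U'$ in direction $i$. Lemma 3.1 and Theorem 2.3 show that the eigenvalues of $B\hat A$ on this block lie in $[1/(45000s),13]$.

The block $S=\emptyset$ is the single index $k=0$. There $B\hat A=4^{-L}+\sum_{j=0}^L4^{-j}\in[1,3]$. Together with (3.7), these bounds prove (3.5).

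If $\kappa$ is the ratio of the extreme eigenvalues of $BA$, then $r$ conjugate gradient steps reduce the energy error by at least the factor

$$
2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^r.
$$

Thus $\mathcal O(\sqrt s\log(1/\epsilon))$ steps give (3.6).

It remains to count the cost of one step. The operator $(I+X_i/a_j)^{-1}$ is the identity on fibers of length one. By P3 and (3.4), applying $B$ costs $\mathcal O(sN\log n)$ operations. To apply $A$, write

$$
A=\Big(\sigma+\tfrac52\sum_i\nu_i\Big)I+\sum_i\nu_i\Big(U_i^TU_i-\tfrac52I\Big).
$$

Since $U_{00}^2=5/2$, the $i$th summand vanishes on fibers of length one. On any other fiber it requires one substitution with $Z$ and one with $Z^T$. Applying $A$ therefore costs $\mathcal O(sN)$ operations.

The numbers $\alpha_k$, $\beta_k$, $\sqrt{\nu_i}$, and $\sum_i\nu_i$ are computed once, in $\mathcal O(n+d)$ operations. The last bound in the theorem follows from $s\le\log_2N$ and $n\le N$. $\square$

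The order of the condition number in (3.5) is attained for this preconditioner. Take $d\ge2$, $\nu_i=1$, $\sigma=0$, and $n^4\ge d$. Let

$$
\Lambda=\{0,1\}^d\cup\{(q,0,\dots,0):q<n\},
$$

so that $s=d$. The index $(1,\dots,1)$ forms a block by itself. With $\gamma=1/\alpha_1$, on that block we have $\hat A=d(1+\gamma^2)$ and

$$
B\le a_L^{-2}+\sum_ja_j^{-2}(1+d\gamma/a_j)^{-4}=\mathcal O(d^{-2}).
$$

Thus $B\hat A$ has an eigenvalue of size $\mathcal O(1/s)$, while its eigenvalue at $k=0$ is at least $1$.

### 3.5. Converting to the basis of Fortunato and Townsend

The discretization in [8] matches the $\tilde C^{(3/2)}$ coefficients of the two sides of the differential equation. This is the same as testing against $\prod_i(1-x_i^2)\tilde C^{(3/2)}_{k_i}(x_i)$. On a full grid it is therefore (3.2) in another basis.

Let $G=Z\operatorname{diag}\big(\sqrt{(k+1)(k+2)}\big)$, and let $\mathcal G=\prod_iG_i$ on $H_\Lambda$. The unknowns in the basis of [8] are $\mathcal G^{-1}c$, and the $\tilde C^{(3/2)}$ coefficients of $f$ are $\mathcal G^Tb$.

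After the scalar $G_{00}^d$ has been factored out, each factor of $\mathcal G$ is the identity on fibers of length one. By (3.4), conversion in either direction costs $\mathcal O(d+sN)$ operations. Theorem 3.2 thus also holds with the input and output in that basis.

## 4. Neumann boundary conditions

Let $\mathcal N\subset\{1,\dots,d\}$. For each $i\in\mathcal N$, impose zero Neumann conditions on both faces $x_i=\pm1$, and omit the factor $1-x_i^2$ from $V_\Lambda$. In these directions, replace $\phi_k$ by the normalized Legendre polynomial $p_k$.

**Corollary 4.1.** *Suppose that $\sigma>0$ or that at least one direction is not in $\mathcal N$. With $B$ modified as below, Theorem 3.2 holds for these boundary conditions.*

*Proof.* Let $w=\sum_kc_kp_k$ and $w'=\sum_{k\ge1}y_kp_{k-1}$. The identity $(2k-1)P_{k-1}=P_k'-P_{k-2}'$ for the unnormalized Legendre polynomials gives $c_k=\alpha_ky_k-\beta_{k+2}y_{k+2}$ for $k\ge1$, where now

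$$
\alpha_k=\frac1{\sqrt{(2k-1)(2k+1)}},\qquad\beta_k=\frac1{\sqrt{(2k-1)(2k-3)}}.
$$

Form $Z'$, $U'$, and $\hat U$ from these numbers. Then $\|w'\|_{L^2}=\|\hat Uc\|$ exactly.

We have $\beta_{k+2}\le\alpha_k$ and $1/\alpha_k\le2k$. For $k\ge3$ we also have $\beta_k^2\le\alpha_k\alpha_{k-2}$, because $(2k+1)(2k-5)\le(2k-1)(2k-3)$. The proof of Lemma 3.1 therefore gives P1–P3 and $\|\hat U\|\le3n^2$. Poincaré's inequality for functions of mean zero gives $\|\hat Uc\|^2\ge2\|c\|^2$ when $c_0=0$.

On the block $\Lambda_S$, define $\hat A$ and $B$ with $\mu$ replaced by

$$
\mu_S=\sigma+\sum_{i\notin\mathcal N}\nu_i+\sum_{i\in S\cap\mathcal N}\nu_i>0.
$$

Then (3.7) remains valid, and $\hat A\le\mu_S(1+9n^4)I$ on each block. The numbers $\mu_S$ cost $\mathcal O(d+sN)$ operations. In a Neumann direction, the term $\nu_i\hat U_i^T\hat U_i$ of $A$ vanishes on fibers of length one. The rest of the proof of Theorem 3.2 is unchanged. $\square$

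## 5. Rounding errors

We return to Dirichlet conditions and to the input $b$ of (3.2). The algorithm does not need high precision. To avoid the rounding analysis of conjugate gradients, we use the second-order Richardson iteration [9].

Let $\lambda_-$ and $\lambda_+$ be the endpoints in (3.5), and put

$$
\theta=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\qquad\omega=\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2}.
$$

Starting from $c^{-1}=c^0=0$, iterate

$$
c^{r+1}=c^r+\omega B(b-Ac^r)+\theta^2(c^r-c^{r-1}).\tag{5.1}
$$

**Proposition 5.1.** *Run (5.1) in the standard floating-point model, without overflow or underflow, with unit roundoff $\mathsf u$. There is an absolute constant $C$ such that, if $\mathsf u\le\epsilon(dn)^{-C}$, then (3.6) holds after $\mathcal O(\sqrt s\log(s/\epsilon))$ steps.*

*Proof.* By scaling, we may assume that $\mu=1$. Then $\frac23I\le A\le80n^4I$ and $\|B\|\le3$.

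Apart from vector operations, a step consists of products and substitutions with leading blocks of $Z$, $Z'$, $Z'+tI$, and their transposes, where $0\le t\le1$. These matrices have bounded entries and at most two nonzero entries in each row and column. Their inverses have norm at most $3n^2$; for $Z'+tI$ this follows from $\|(Z'+tI)y\|\ge\|Z'y\|$. Their entries are computed with relative error $\mathcal O(d\mathsf u)$.

Substitution has a componentwise backward error of order $\mathsf u$ for such matrices [10, Chap. 8]. Each sweep therefore commits an error of $\mathcal O(dn^4\mathsf u)$ times the norm of its input. The exact factors of $J_j$ are contractions, so their errors accumulate additively. Hence the error $\eta^r$ committed in one step of (5.1) satisfies

$$
\|\eta^r\|_A\le(dn)^{C_1}\mathsf u\,\big(\|c\|_A+\|c^r\|_A+\|c^{r-1}\|_A\big)\tag{5.2}
$$

for an absolute constant $C_1$, provided that $C$ is large enough.

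The operator $BA$ is self-adjoint in the energy inner product. For each of its eigenvalues $\lambda$, we can write $1+\theta^2-\omega\lambda=2\theta\cos\vartheta$ with $\vartheta$ real. On the corresponding eigenspace, the error recurrence has the fundamental solution

$$
\theta^r\,\frac{\sin((r+1)\vartheta)}{\sin\vartheta},
$$

interpreted as a limit if $\sin\vartheta=0$. Its modulus is at most $(r+1)\theta^r$. Consequently,

$$
\|c^r-c\|_A\le(2r+1)\theta^r\|c\|_A+(1-\theta)^{-2}\max_{q<r}\|\eta^q\|_A.\tag{5.3}
$$

Here $(1-\theta)^{-1}=\mathcal O(\sqrt s)$ and $s\le d$. For large $C$, induction with (5.2) and (5.3) shows that $\|c^r\|_A=\mathcal O(\sqrt s)\|c\|_A$ for all $r$. It also shows that the last term in (5.3) is at most $\frac\epsilon2\|c\|_A$. The first term satisfies the same bound after $\mathcal O(\sqrt s\log(s/\epsilon))$ steps. $\square$

Thus a precision of $\mathcal O(\log(dn/\epsilon))$ bits suffices.

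## Appendix A. Bounding the approximation error with a translation model

We prove Lemma 2.2 by representing each $X_i$ as a derivative on the orthant $\mathbb R_+^m$. For $v\in H$, define

$$
(Wv)(\tau)=\Big(\prod_{i=1}^m\Gamma_ie^{-\tau_iX_i}\Big)v,\qquad\tau\in\mathbb R_+^m.
$$

By P1, $e^{-tX_i}$ decays exponentially as $t\to\infty$. Moreover,

$$
\frac d{dt}\|e^{-tX_i}g\|^2=-\|\Gamma_ie^{-tX_i}g\|^2.
$$

Integrating one variable at a time shows that $W$ is an isometry from $H$ into $L^2(\mathbb R_+^m;H)$. It satisfies $WX_i=-\partial_iW$. For the rest of the proof, norms of functions are $L^2$ norms on $\mathbb R_+^m$.

For $a>0$, define

$$
(\rho_ih)(\tau)=a\int_0^\infty e^{-at}h(\tau+te_i)\,dt,\qquad\mathcal J(a)=\rho_1\cdots\rho_m.
$$

Each $\rho_i$ is an average of translations. It is therefore a contraction on $L^2$, and it commutes with derivatives. Since

$$
(I+X_i/a)^{-1}=a\int_0^\infty e^{-at}e^{-tX_i}\,dt,
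$$

we have $WJ(a)=\mathcal J(a)W$.

For $h\in H^1$, integration by parts gives $h-\rho_ih=-a^{-1}\rho_i\partial_ih$. From $I-\mathcal J=\sum_i\rho_1\cdots\rho_{i-1}(I-\rho_i)$ we obtain

$$
\|(I-\mathcal J)h\|\le a^{-1}\sqrt m\,\|\nabla h\|.
$$

Applying this twice gives, for $h\in H^2$,

$$
\|(I-\mathcal J)^2h\|^2\le\frac{m^2}{a^4}\sum_{i,l}\|\partial_i\partial_lh\|^2.\tag{A.1}
$$

For every $h\in L^2$ we also have $\|(I-\mathcal J)^2h\|\le4\|h\|$.

Now let $F=Wv$, and extend $F$ to $\mathbb R^m$ as an even function of each variable. The extension belongs to $H^1(\mathbb R^m)$. Normalize its Fourier transform so that $\int|\hat F|^2\,d\xi=\|F\|^2$. Then

$$
\int|\xi|^2|\hat F|^2\,d\xi=\|\nabla F\|^2=\sum_i\|X_iv\|^2.
$$

Put $\varrho=\sqrt m\,|\xi|$. For each $j$, split $F=F_j^\flat+F_j^\sharp$, where $F_j^\flat$ contains the frequencies with $\varrho\le2a_j$. Both parts are even in each variable, and $F_j^\flat\in H^2$. Plancherel's theorem therefore gives, with the same normalization,

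$$
\|F_j^\sharp\|^2=\int_{\varrho>2a_j}|\hat F|^2\,d\xi,\qquad\sum_{i,l}\|\partial_i\partial_lF_j^\flat\|^2=\int_{\varrho\le2a_j}|\xi|^4|\hat F|^2\,d\xi.
$$

We use (A.1) for $F_j^\flat$ and the bound $\|(I-\mathcal J)^2\|\le4$ for $F_j^\sharp$. Since $W$ is an isometry,

$$
a_j^2\|(I-J_j)^2v\|^2\le2\int\Big(16a_j^2\,\mathbf 1_{\{a_j<\varrho/2\}}+\frac{\varrho^4}{a_j^2}\,\mathbf 1_{\{a_j\ge\varrho/2\}}\Big)|\hat F|^2\,d\xi.
$$

For fixed $\xi$, each of the two terms in parentheses is a geometric series in $j$ with sum at most $\frac{16}3\varrho^2$. Hence

$$
\sum_{j\ge0}a_j^2\|(I-J_j)^2v\|^2\le\frac{64}3\,m\int|\xi|^2|\hat F|^2\,d\xi\le22\,m\sum_i\|X_iv\|^2.\qquad\square
$$
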